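# CONSISTENCY OF SEQUENTIAL SAMPLING WITH APPROXIMATE NORMAL BELIEFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential information collection in which the posterior is replaced after every measurement by a normal distribution with a full covariance matrix, as in moment matching, the extended Kalman filter, and the recursive Laplace approximation. There are finitely many measurement types, each depending on the unknown parameter through a known affine function. With exact posteriors, using every type infinitely often gives consistency. We show, under regularity conditions on the update, that the validity of this principle depends on the fraction of the error removed by an averaged Newton step. If this fraction always exceeds one half, the principle holds for every policy and every normal prior. If it falls below one half anywhere, there is a correctly specified problem, and a policy with forced random exploration, in which with positive probability the variance vanishes while the mean stays away from the truth. For logistic responses, the transition occurs when a true success probability leaves an interval with endpoints near 0.0325 and 0.9675. When observations take finitely many values, every regular update of this form fails on some problem. Consistency holds at every truth if the sampling frequencies converge to positive limits.

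**Key words.** approximate Bayesian inference, sequential design, assumed density filtering, extended Kalman filter

**AMS subject classifications.** 62L05, 62F15, 62L20, 93E11

## 1. Introduction.

We study information collection problems in which an experimenter holds a belief about an unknown parameter, uses it to choose noisy measurements, and finally uses it to make a decision. Outside conjugate models, the belief is often not the posterior. A common practice is to keep only a mean and a covariance matrix, and to return to a normal distribution after each observation.

This practice appears in adaptive testing [15], expert systems [18], online learning [14], the design of neurophysiology experiments [11], and knowledge-gradient sampling with binary feedback [19]. The normal distribution may be obtained by matching moments (assumed density filtering), by expanding the likelihood at the current mean (the extended Kalman filter), or by expanding it at the updated mode (the Laplace approximation).

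For exact posteriors, Frazier and Powell [8] gave a general test for consistency of a sampling policy. Their proof uses two facts. The knowledge state converges because it is a martingale, and a measurement type used infinitely often is learned by the law of large numbers. Neither argument applies to an approximate belief, which depends on the order of the data as well as on their values. It is therefore unclear whether a policy that passes the test learns the truth when it is run with such a belief.

We answer this question in terms of a scalar function $\gamma$, which we call the gain. It is the fraction of the error in one measurement type that an averaged Newton step would remove. Our results concern finitely many measurement types and full-covariance updates satisfying the regularity conditions of section 2.

If the gain always exceeds $1/2$, both facts remain true, however unevenly the types are sampled, and the test of [8] remains valid (Theorem 1 and Corollary 1). The update needs no projection or truncation. If the gain falls below $1/2$ at a single point, then even forced random exploration does not ensure consistency (Theorem 2). The failure requires sampling frequencies that never settle (Theorem 3).

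For logistic responses this gives the same sharp threshold for all three standard updates (Theorem 4). For observations with finitely many values, no other regular update of the same form avoids the failure (Theorem 5). For sufficiently rare logistic responses, the failure can occur under a schedule fixed in advance (Theorem 6). The policies in these counterexamples are constructed for the purpose, and we do not claim that a previously proposed policy fails.

Earlier consistency results restrict the sampling or alter the update. Owen [15] treated a scalar parameter. Opper [14] gave a heuristic derivation of the asymptotic efficiency of moment matching for independent, identically distributed data. The closest work is that of Chen and Ryzhov [6], who proved consistency of several particular approximate Bayesian procedures by viewing them as stochastic approximations. For logistic regression with independent, identically distributed covariates, [3, 7] prove convergence of Newton and Kalman recursions with truncated precision increments. Dependent regressors are allowed in [20], which projects onto a known parameter set and imposes an excitation rate. Cyclic passes through a fixed least squares problem are studied in [4]. To our knowledge, neither the criterion for arbitrary policies nor the counterexamples below were known.

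Several of our tools have precedents. We modify the quadratic Lyapunov function used for recursive least squares [10] and online Newton methods [9]. The constant $1/2$ parallels the positive real condition in system identification [12], whose violation can cause divergence [13]. The obstruction here is nonlocal, since the gain of the standard updates tends to 1 near the truth. That a changing metric can defeat a gradient method on a convex problem is known for a different algorithm from [16]. Our trapping argument is of the kind used for attractors of stochastic approximations [1].

Sections 2 and 3 contain the model and preliminary results. Section 4 states the general theorems, section 5 applies them to binary and other finite-valued observations, and section 6 concludes. The longer proofs are in the appendix.

## 2. Problem description.

### 2.1. Sampling model.

The unknown parameter is $\theta\in\mathbb R^d$. A *design* is a finite set $\mathcal X$ of measurement types, each with a known vector $a_x\ne0$ and a known offset $b_x\in\mathbb R$. We assume that the $a_x$ span $\mathbb R^d$. The *index* of type $x$ is
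$$v_x=a_x^T\theta+b_x .$$

Let $(P_v)_{v\in\mathbb R}$ be a measurable family of distributions on an observation space $\mathcal Y$, with expectations $\mathbb E_v$. At step $t\ge1$ a *policy* chooses $X_t\in\mathcal X$ using the past and possibly external randomization. Given the past and $X_t=x$, the observation $Y_t$ has law $P_{v_x}$. We write $\mathcal G_{t-1}$ for the information available just before $Y_t$ is observed, including $X_t$. Unless stated otherwise, $\theta$ is fixed.

### 2.2. Approximate beliefs.

The knowledge state $K_t=(m_t,\Sigma_t)$ represents a normal belief with precision $\Lambda_t=\Sigma_t^{-1}$. The prior $K_0$ is deterministic, with $\Sigma_0$ positive definite. Suppose step $t$ uses the type $(a,b)$, and let
$$u=a^Tm_{t-1}+b,\qquad s=a^T\Sigma_{t-1}a$$
be the believed mean and variance of its index. An *update* is a pair of measurable functions $g(y,u,s)$ and $h(y,u,s)>0$, evaluated at $y=Y_t$, which define
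$$\Lambda_t=\Lambda_{t-1}+h\,aa^T,\qquad m_t=m_{t-1}+g\,\Sigma_t a. \tag{1}$$

This is Bayes' rule with the log-likelihood of the index $v$ replaced by $g(v-u)-h(v-u)^2/2$. The new variance of the index is $s^+=s/(1+sh)$, and its new mean is $u+s^+g$. Conversely, (1) describes every rule that computes a new mean and a smaller variance for the index from $(y,u,s)$, and preserves the conditional belief about $\theta$ given the index.

Define
$$\bar g(v,u)=\mathbb E_v\,g(Y,u,0),\qquad \bar h(v,u)=\mathbb E_v\,h(Y,u,0).$$
We call an update *regular* if it satisfies the following assumption.

**ASSUMPTION 1.**

(a) *For each $C<\infty$ there is a function $L$ with $\sup_{|v|\le C}\mathbb E_vL(Y)^2<\infty$ such that, on $\{|u|\le C,\ 0\le s\le C\}$, the functions $g(y,\cdot,\cdot)$ and $h(y,\cdot,\cdot)$ are bounded by $L(y)$ and are Lipschitz with constant $L(y)$.*

(b) *The functions $\bar g$ and $\bar h$ are continuous, and $(v-u)\bar g(v,u)>0$ for $u\ne v$.*

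The *gain* of a regular update is
$$\gamma(v,u)=\frac{\bar g(v,u)}{(v-u)\,\bar h(v,u)}>0,\qquad u\ne v. \tag{2}$$
Thus the Newton step from $u$ to $u+\bar g/\bar h$ covers the fraction $\gamma$ of the distance to $v$.

To see why $1/2$ matters, put $e=u-v$. The expected change in the standardized squared error $e^2/s$ over one step is
$$D(v,u,s)=\mathbb E_v\big[he^2+2eg+s^+g^2\big].$$
This function is continuous in $(u,s)$, and
$$D(v,u,0)=e^2\,\bar h(v,u)\,\big(1-2\gamma(v,u)\big). \tag{3}$$
When $\gamma<1/2$, the belief gains confidence faster than it gains accuracy.

The positive results use one more assumption.

**ASSUMPTION 2.** *For every $v\in\mathbb R$ and $C<\infty$:*

(a) *$h$ is bounded on $\{s\le C\}$;*

(b) *$\bar g(v,u)=(v-u)\bar h(v,u)+O((v-u)^2)$ as $u\to v$;*

(c) *$D(v,u,s)/(1+\mathbb E_v|g(Y,u,s)|)\to-\infty$ as $|u|\to\infty$, uniformly in $s\le C$.*

Part (b) says that the gain tends to 1 near the truth, and part (c) says that very large errors are corrected. Both assumptions hold for exact updating with normal observations of known variance, where $\gamma\equiv1$. We verify them for binary observations in section 5.

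### 2.3. Loss function and consistency.

We call the belief *consistent at $\theta$* if $m_t\to\theta$ and $\Sigma_t\to0$ almost surely. Suppose that the experimenter chooses among finitely many implementation decisions by minimizing the believed expected loss. If the losses are bounded and continuous at $\theta$, consistency implies that the chosen decision is eventually optimal.

A policy is *stationary* if the law of $X_{t+1}$ depends on the past only through $K_t$, by a rule that does not depend on $t$. It has *forced exploration* if every type has conditional probability at least some fixed $\pi_{\min}>0$ at every step.

## 3. Preliminary results.

### 3.1. Sums by measurement type.

At each step let $e=u-v_{X_t}$. Let $N_{tx}$ be the number of steps of type $x$ up to time $t$, and let $H_{tx}$ and $W_{tx}$ be the sums of $h$ and of $he+g$ over those steps. By (1),
$$\Lambda_t=\Lambda_0+\sum_xH_{tx}a_xa_x^T,\qquad \Lambda_t(m_t-\theta)=\Lambda_0(m_0-\theta)+\sum_xW_{tx}a_x. \tag{4}$$
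Always $s\le s_{\max}:=\max_xa_x^T\Sigma_0a_x$. Let $N^{\ell}_{tx}$ count the steps of type $x$ up to time $t$ with $|e|\le\ell$.

**LEMMA 1.**

(a) *Let $I_t\in\{0,1\}$ be predictable, and let $I_t\xi_t$ be martingale differences with uniformly bounded conditional variances. Then, almost surely,*
$$\sum_{j\le t}I_j\xi_j=O\Big(\big(1+\textstyle\sum_{j\le t}I_j\big)^{3/5}\Big).$$

(b) *Under Assumption 1, almost surely $N^\ell_{tx}=O(1+H_{tx})$ for every $x$ and $\ell$.*

The next lemma limits the effect of one type on another, however different their sample sizes are.

**LEMMA 2.** *There is a constant $C$, depending only on the design and $\Sigma_0$, such that $\|\Sigma_ta_x\|\le C/(1+H_{tx})$ for all $t$ and $x$.*

### 3.2. An unstable linear system.

If every measurement had gain $\gamma$, the averaged error would obey $d(m-\theta)=-\gamma\Lambda^{-1}(d\Lambda)(m-\theta)$. The following lemma will show that, for $\gamma<1/2$, this equation can be unstable when the measured direction rotates on a logarithmic time scale.

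**LEMMA 3.** *Let $0<\gamma<1/2$. For all sufficiently large even $d$ there are a skew-symmetric $d\times d$ matrix $\Omega$ with $\phi\mapsto e^{\phi\Omega}$ periodic, a unit vector $z$, and a positive definite matrix $P$ of trace 1, such that*
$$P+\Omega P-P\Omega=zz^T \tag{5}$$
*and $M=-\Omega-\gamma P^{-1}zz^T$ has an eigenvalue with positive real part.*

## 4. Conditions for consistency.

Our first theorem places no restriction on the policy.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, and suppose that $\theta$ satisfies*
$$\gamma(v_x,u)>\tfrac12\qquad\text{for all }x\in\mathcal X\text{ and }u\ne v_x. \tag{6}$$
*Then, for every prior and every policy, the following hold almost surely. The state $K_t$ converges. For every type $x$ used infinitely often, $a_x^T(m_t-\theta)\to0$, $a_x^T\Sigma_ta_x\to0$, and*
$$\frac{H_{tx}}{N_{tx}}\to\bar h(v_x,v_x),\qquad W_{tx}=\sum_{j\le t:\,X_j=x}g(Y_j,v_x,0)+O\big(N_{tx}^{1/5}\big). \tag{7}$$

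Theorem 1 supplies the two facts needed for the argument of [8]. For $k=(m,\Sigma)$ with $\Sigma$ positive semidefinite, let $A_k=\{x:a_x^T\Sigma a_x=0\}$. Consider a policy that chooses $X_{t+1}\in A$ with conditional probability $\Pi(t,K_t,A)$.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, suppose that each $k=(m,\Sigma)$ with $\Sigma\ne0$ has a neighborhood $\mathcal U$ such that*
$$\limsup_{t\to\infty}\ \sup_{k'\in\mathcal U}\Pi(t,k',A_k)<1,$$
*where $k'$ ranges over states with positive definite covariance. Then the belief is consistent at $\theta$.*

*Proof.* Let $K_\infty=(m_\infty,\Sigma_\infty)$ be the limit. If $\Sigma_\infty\ne0$, the conditional Borel–Cantelli lemma, applied to each of the finitely many subsets of $\mathcal X$, shows that some $x\notin A_{K_\infty}$ is used infinitely often. This contradicts Theorem 1, so $\Sigma_\infty=0$. By (4), the vectors of the types used infinitely often must then span $\mathbb R^d$. Hence $m_t\to\theta$. ∎

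The corollary covers any policy that maximizes a continuous nonnegative score which vanishes exactly on $A_k$. One example is the believed variance of the index times a positive continuous function of its believed mean.

The next theorem shows that (6) cannot be relaxed, apart from the case of equality.

**THEOREM 2.** *Let Assumption 1 hold, and suppose that $\gamma_1=\gamma(v_1,u_1)$ and $\gamma_2=\gamma(v_2,u_2)$ satisfy $\gamma_1<1/2$ and $\gamma_1<\gamma_2$. Then there are a design with offsets in $\{v_1,v_2\}$, a stationary policy with forced exploration, and an open ball $B$ centered at $0$, with the following properties. Let*
$$\mathcal E=\Big\{\Sigma_t\to0\ \text{ and }\ \liminf_{t\to\infty}\operatorname{dist}(m_t,B)>0\Big\}.$$

(a) *For each $\epsilon>0$ there is a prior for which $\mathcal E$ has probability at least $1-\epsilon$ at every $\theta\in B$.*

(b) *If Assumption 2 also holds and the $P_v$ are mutually absolutely continuous, then for every prior, $\mathcal E$ has positive probability at every $\theta\in B$.*

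Under Assumption 2(b), the second point is automatically available: take $v_2=v_1$ and $u_2$ close to $v_1$. By shrinking $B$, all true indices can then be kept as close to $v_1$ as desired.

The failure is also a failure in expected loss, the criterion of [8]. Draw $\theta$ from the prior, and let the implementation decision state whether $\theta\in B$, with zero–one loss. On $\{\theta\in B\}\cap\mathcal E$, which has positive probability, the experimenter is eventually always wrong. With the exact posterior and the same data, the expected loss tends to zero.

As an example, the extended Kalman filter for Poisson counts with mean $e^v$ has $g=y-e^u$ and $h=e^u$. It is regular, and $\gamma(v,v+r)=(1-e^{-r})/r$. Thus Theorem 2(a) applies at every value of $v_1=v_2$.

The last general result replaces (6) by a condition on the sampling.

**THEOREM 3.** *Let Assumptions 1 and 2 hold, and let $\theta$, the prior, and the policy be arbitrary. Almost surely on the event that $N_{tx}/t$ has a positive limit $w_x$ for every $x$, we have $m_t\to\theta$, $\Sigma_t\to0$, and (7).*

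For the updates of section 5.1, $g(y,v,0)$ is the score and $\bar h(v,v)$ is the Fisher information. Suppose the frequencies converge almost surely to positive constants, and let $\mathcal I=\sum_xw_x\bar h(v_x,v_x)a_xa_x^T$. Then (4), (7), and the martingale central limit theorem give
$$\sqrt t\,(m_t-\theta)\Rightarrow N(0,\mathcal I^{-1}),\qquad t\Sigma_t\to\mathcal I^{-1}.$$
For these models and finite designs, this proves the efficiency predicted in [14], from every prior.

## 5. Application to binary observations.

### 5.1. Analysis of the updates.

Let $\mathcal Y=\{-1,1\}$. In the logistic model $P_v\{y\}=\sigma(yv)$, where $\sigma(v)=1/(1+e^{-v})$. In the probit model $P_v\{y\}=\Phi(yv)$.

*Moment matching* gives the index the mean and variance of the density proportional to $P_v\{y\}\exp(-(v-u)^2/(2s))$. This matches the mean and covariance of $\theta$ as well.

For the logistic model, the *extended Kalman filter* has $g=y\sigma(-yu)$ and $h=\sigma'(u)$. The *Laplace update* solves $\hat u=u+sy\sigma(-y\hat u)$ and sets $h=\sigma'(\hat u)$ and $g=(1+sh)y\sigma(-y\hat u)$.

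**LEMMA 4.** *The three logistic updates, and moment matching for the probit model, satisfy Assumptions 1 and 2. The logistic updates all have gain*
$$\gamma(v,u)=\frac{\sigma(v)-\sigma(u)}{(v-u)\sigma'(u)} .$$

### 5.2. The logistic threshold.

Define $G(v,u)=2(\sigma(v)-\sigma(u))-(v-u)\sigma'(u)$ and
$$v^*=\inf\{v>0:\ G(v,u)\le0\text{ for some }u<v\}.$$

**THEOREM 4.** *We have $3.39<v^*<3.40$. For each of the three logistic updates:*

(a) *If $\max_x|v_x|<v^*$, the belief is consistent at $\theta$ for every prior and every policy that almost surely uses each type infinitely often.*

(b) *For every $r>v^*$ there are a design, a stationary policy with forced exploration, and an open set of parameters with $\max_x|v_x|<r$ at which the belief is inconsistent for every prior.*

*Proof.* By symmetry take $v\ge0$. If $u>v$, or if $v=0$, then $\gamma(v,u)\ge1$. If $u<v$, then $\gamma(v,u)-1/2$ has the sign of $G(v,u)$. Thus (a) follows from Theorem 1.

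Suppose that $G(v,u)\le0$ with $u<v$. The average of $\sigma'$ on $[u,v]$ is then at most $\sigma'(u)/2$. Since $\sigma'$ is unimodal, this forces $\sigma'(v)<\sigma'(u)/2$. Hence $\partial_vG=2\sigma'(v)-\sigma'(u)$ is negative at $v$ and beyond. Every $v>v^*$ therefore has a point of gain below $1/2$, and (b) follows from Theorem 2.

To locate $v^*$, note that
$$\partial_uG=\sigma'(u)\big[(v-u)\tanh(u/2)-1\big],\qquad G(v,v)=0.$$
The critical points in $u<v$ are the positive solutions of $u+\coth(u/2)=v$, whose left side is strictly convex. When there are two, $G(v,\cdot)$ is positive on $u<v$ exactly when it is positive at the smaller one. Write $q=\tanh(u/2)<1/\sqrt3$ at that point. Then
$$v=2\operatorname{artanh}q+\frac1q,\qquad G=\tanh\frac v2-\frac{1+3q^2}{4q}.$$
The value $q=0.389$ gives $v\approx3.3919$ and $G\approx4.8\times10^{-4}$. The value $q=0.388$ gives $v\approx3.3962$ and $G\approx-1.6\times10^{-4}$. ∎

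In particular, true success probabilities between 3.3% and 96.7% are always safe, while probabilities near 3% permit failure.

### 5.3. Other updates.

The failure cannot be removed by a different choice of regular $g$ and $h$.

**THEOREM 5.** *Let $\mathcal Y$ be finite, let the update be regular, and let $\epsilon>0$. There are a design, a normal prior, and a stationary policy with forced exploration such that, when $\theta$ is drawn from that prior,*
$$\mathbb P\Big\{\liminf_{t\to\infty}\|m_t-\theta\|>0\Big\}\ge1-\epsilon .$$

*Proof.* Fix $u$. We have $|\bar g(v,u)|\le\max_y|g(y,u,0)|$ and $\bar h(v,u)\ge\min_yh(y,u,0)>0$. Hence $\gamma(v,u)$ is positive and tends to 0 as $v\to\infty$, so Theorem 2(a) applies. Since $B$ has positive prior probability, it gives a problem in which the displayed event has probability $p>0$.

Take $n$ copies of this problem in separate blocks of coordinates, with the product prior. At each step choose a block uniformly at random and apply its policy. The update preserves the block structure, and the blocks, each viewed at its own measurement times, evolve independently. Some block fails with probability $1-(1-p)^n$, which is at least $1-\epsilon$ for large $n$. ∎

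For the updates in Lemma 4, Theorem 2(b) allows the prior in Theorem 5 to be standard normal.

### 5.4. Schedules fixed in advance.

Somewhat beyond the logistic threshold, the policy need not look at the data.

**THEOREM 6.** *Take any of the three logistic updates, and let $|v|\ge4$ and $\epsilon>0$. There are a design with all offsets equal to $v$, a prior, an open ball $B$ centered at $0$, and a policy with forced exploration such that $\mathcal E$ has probability at least $1-\epsilon$ at every $\theta\in B$. Under this policy, the $X_t$ are independent draws from distributions fixed in advance.*

## 6. Conclusion.

For the updates studied here, whether repeated measurement implies learning is decided by comparing the gain with $1/2$. Above this value, the consistency test developed for exact posteriors remains valid. Below it, consistency cannot be inferred from the fact that every type is sampled, even at a positive rate.

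Our results leave open the case in which the smallest gain equals $1/2$, and they do not cover diagonal covariance approximations. The counterexamples use known offsets, and their dimension grows as the gain approaches $1/2$. It also remains open whether a particular myopic policy, such as the knowledge gradient, can generate the failure on its own.

## Appendix.

Constants $c,C>0$ may change from line to line. Constants in almost sure order estimates may depend on the sample path.

**Proof of Lemma 1.** Put $n_j=1+\sum_{i\le j}I_i$. The martingale $\sum_jI_j\xi_jn_j^{-3/5}$ is bounded in $L^2$, so it converges. Kronecker's lemma gives (a) when $n_j\to\infty$, and (a) is trivial otherwise.

For (b), $\mathbb E_{v_x}h(Y,u,s)$ is continuous and positive. It is therefore at least some $c_\ell>0$ when $|e|\le\ell$ and $s\le s_{\max}$. By (a),
$$H_{tx}\ge c_\ell N^\ell_{tx}-O\big((1+N^\ell_{tx})^{3/5}\big).$$
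It suffices to consider integer $\ell$. ∎

**Proof of Lemma 2.** Write $\Lambda_t=A^TEA$, where the rows of $A$ are those of $\Lambda_0^{1/2}$ followed by the $a_x^T$, and $E$ is diagonal with entries $1,\dots,1$ followed by the $H_{tx}$. Cramer's rule and the Cauchy–Binet formula give the classical identity [2]
$$(A^TEA)^{-1}A^TEy=\sum_J\frac{\det(E_J)\det(A_J)^2}{\det(A^TEA)}\,A_J^{-1}y_J .$$
Here $J$ ranges over the sets of $d$ linearly independent rows, and the coefficients are nonnegative and sum to 1. Taking $y$ to be the unit vector of row $x$ bounds $H_{tx}\|\Sigma_ta_x\|$ independently of $E$. Also $\|\Sigma_ta_x\|\le\|\Sigma_0\|\|a_x\|$. ∎

**Proof of Lemma 3.** Let $\Omega$ be block diagonal, with $2\times2$ rotation generators of frequencies $\omega,2\omega,\dots,(d/2)\omega$. Let $z$ be a unit vector with a nonzero component in each block, and put
$$P=\int_0^\infty e^{-\phi}\,e^{-\phi\Omega}zz^Te^{\phi\Omega}\,d\phi .$$
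This matrix has trace 1. It is positive definite because the frequencies are distinct. Integrating the derivative of the integrand gives (5).

Since $P^{-1}zz^T$ has rank one, $\det(\lambda I-M)$ is affine in $\gamma$. At $\gamma=0$ it equals $\chi(\lambda)=\prod_j(\lambda^2+j^2\omega^2)$. At $\gamma=1$, (5) gives $M=-I-P^{-1}\Omega P$, so it equals $\chi(\lambda+1)$. Therefore
$$\det(\lambda I-M)=(1-\gamma)\chi(\lambda)+\gamma\chi(\lambda+1).$$
As $\omega\to0$, this polynomial tends to $(1-\gamma)\lambda^d+\gamma(\lambda+1)^d$, which has the root
$$\lambda=\frac w{1-w},\qquad w=\Big(\frac\gamma{1-\gamma}\Big)^{1/d}e^{i\pi/d}.$$
Its real part is $(\operatorname{Re}w-|w|^2)/|1-w|^2$, which is positive when $\cos^d(\pi/d)>\gamma/(1-\gamma)$. This holds for large $d$, since the left side tends to 1. By continuity of roots, any small enough $\omega>0$ works. ∎

**Proof of Theorem 1.** The usual Lyapunov function $(m_t-\theta)^T\Lambda_t(m_t-\theta)$ accumulates noise from frequently used types, which may exceed all the precision supplied by a rare type. We first subtract this noise.

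*Step 1: the correction.* Fix a deterministic $\delta\in(0,1]$, to be chosen below. Call a step *near* if $|e|\le\delta$ and *far* otherwise. Put
$$\kappa_t=\mathbb E[he+g\mid\mathcal G_{t-1}],\qquad \nu_t=(he+g-\kappa_t)\mathbf 1_{\{\text{near}\}}.$$
Let $S_{tx}$ be the sum of the $\nu_j$ over steps $j\le t$ of type $x$, and let $\rho_t=\Sigma_t\sum_xS_{tx}a_x$.

Lemma 1 gives $S_{tx}=O((1+H_{tx})^{3/5})$. Lemma 2 gives $|a_x^T\Sigma_ta_{x'}|\le C/(1+\max(H_{tx},H_{tx'}))$. Hence, almost surely,
$$a_x^T\rho_t=O\big((1+H_{tx})^{-2/5}\big),\qquad a_x^T\Sigma_ta_x=O\big((1+H_{tx})^{-1}\big). \tag{8}$$

Define
$$\tilde m_t=m_t-\theta-\rho_t,\qquad V_t=\tilde m_t^T\Lambda_t\tilde m_t,\qquad \Delta_t=\mathbb E[V_t\mid\mathcal G_{t-1}]-V_{t-1}.$$
At step $t$, put $n=a^T\rho_{t-1}$ and $f=e-n$. By (4), $\tilde m_t=\tilde m_{t-1}+w\Sigma_ta$ with $w=g+hn-\nu_t$. Therefore
$$V_t-V_{t-1}=hf^2+2fw+s^+w^2. \tag{9}$$

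*Step 2: near steps.* Here $w=\kappa_t-hf$, and (9) equals
$$\frac{-hf^2+2f\kappa_t+s\kappa_t^2}{1+sh}.$$
For $|e|\le1$ and $s\le s_{\max}$, the conditional mean of $h/(1+sh)$ is bounded below by a positive constant. Assumptions 1(a) and 2(b) give $|\kappa_t|\le C(e^2+s)$. Thus
$$\Delta_t\le-cf^2+C(e^4+s^2),$$
with deterministic constants that do not depend on $\delta$.

Either $|e|\le2|f|$ or $|e|\le2|n|$, so $e^4\le4\delta^2f^2+16n^4$. Choosing $\delta$ small gives $\Delta_t\le C(n^4+s^2)$. By (8) and Lemma 1(b), this bound is $O(j^{-8/5})$ at the $j$th near step of any given type. The positive parts $\Delta_t^+$ are therefore summable over near steps.

*Step 3: far steps.* Here $w=g+hn$, and (9) equals
$$he^2+2eg+s^+g^2-\frac{hn^2+2ng}{1+sh}.$$
Consequently, at a far step of type $x$,
$$\Delta_t\le D(v_x,u,s)+2|n|\,\mathbb E_{v_x}|g(Y,u,s)| .$$
By (8), $n$ is bounded along the path. Assumption 2(c) therefore gives a path-dependent $\ell$ such that $\Delta_t\le-1$ whenever $|e|>\ell$.

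If type $x$ has infinitely many steps with $\delta<|e|\le\ell$, then $H_{tx}\to\infty$ by Lemma 1(b), so $n$ and $s$ tend to zero along those steps. By (3) and (6), $D(v_x,u,0)$ is bounded above by a negative constant on $\delta\le|e|\le\ell$. It follows that $\Delta_t\le-c$ at all but finitely many far steps, for a path-dependent $c>0$.

*Step 4: convergence.* We have shown that $\sum_t\Delta_t^+<\infty$ almost surely. The Robbins–Siegmund theorem [17] states that, almost surely on this event, the nonnegative process $V_t$ converges and $\sum_t\Delta_t^-<\infty$. By Step 3, there are then only finitely many far steps.

If $x$ is used infinitely often, Lemma 1(b) now gives $N_{tx}=O(1+H_{tx})$. Since $(a_x^T\tilde m_t)^2\le V_t\,a_x^T\Sigma_ta_x$, (8) yields
$$a_x^T(m_t-\theta)=O(N_{tx}^{-2/5}),\qquad a_x^T\Sigma_ta_x=O(N_{tx}^{-1}). \tag{10}$$

Let $\mathcal L$ be the span of these $a_x$, and let $P_\perp$ be the orthogonal projection onto $\mathcal L^\perp$. The component of $m_t-\theta$ in $\mathcal L$ tends to zero. By (4), both $P_\perp\Lambda_t$ and $P_\perp\Lambda_t(m_t-\theta)$ are eventually constant. Since $P_\perp\Lambda_t$ is invertible on $\mathcal L^\perp$, the other component converges too. The matrices $\Sigma_t$ converge by monotonicity.

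*Step 5: the expansion.* The first part of (7) follows from (10) and Lemma 1(a). For the second, note that $\bar g(v_x,v_x)=0$. At the $j$th step of type $x$, the variable $he+g-g(Y,v_x,0)$ has conditional mean $O(e^2+s)$ and conditional second moment $O(e^2+s^2)$. By (10), both are $O(j^{-4/5})$.

The means sum to $O(N_{tx}^{1/5})$. The centered variables, divided by $j^{1/5}$, have summable conditional variances. Martingale convergence and Kronecker's lemma show that their undivided sum is $o(N_{tx}^{1/5})$. ∎

We prove Theorem 3 next, since Theorem 2(b) uses it.

**Proof of Theorem 3.**

*Step 1: returns to a bounded set.* Now let $V_t=(m_t-\theta)^T\Lambda_t(m_t-\theta)$, whose conditional increment is $D(v_{X_t},u,s)$. By Assumption 2(c), this increment is at most $C-\psi(e)$ for a nonnegative function $\psi$ that tends to infinity with $|e|$. Writing $e_j$ for the error at step $j$, put $Z_t=V_t+\sum_{j\le t}\psi(e_j)$. Then $\mathbb EZ_t\le V_0+Ct$. By Fatou's lemma, almost surely $Z_t=O(t)$ along an infinite sequence of times.

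Fix such a path on which the frequencies have positive limits. For $\ell$ large enough, $N^\ell_{tx}\ge w_xt/2$ for every $x$ at all late times in the sequence. Lemma 1(b) gives $\Lambda_t\succeq ctI$ at those times, so $m_t$ is bounded along the sequence. Assumption 2(a) gives $\Lambda_t\preceq CtI$ for all $t\ge1$.

*Step 2: descent.* Define
$$F(m)=-\sum_xw_x\int_{v_x}^{a_x^Tm+b_x}\bar g(v_x,u)\,du .$$
This function is nonnegative, has a locally Lipschitz gradient, and satisfies $(m-\theta)^T\nabla F(m)>0$ for $m\ne\theta$. Assumption 2(c) at $s=0$ implies that $|u-v_x||\bar g(v_x,u)|\to\infty$ as $|u|\to\infty$. Hence the sublevel sets of $F$ are compact.

Choose $F_0\ge1$ exceeding $F(m_t)$ along the sequence, and let $\mathcal C$ be the closed unit neighborhood of $\{F\le F_0\}$. Let $h_0>0$ be a lower bound on the conditional mean of $h$ when $m\in\mathcal C$. Choose $c_0\in(0,c]$ with $h_0\sum_xw_xa_xa_x^T\succeq2c_0I$. Call a time $t$ *good* if $F(m_t)\le F_0$ and $\Lambda_t\succeq c_0tI$. There are arbitrarily late good times.

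Let $t$ be good, and let $t'=\lceil(1+\delta)t\rceil$ for a small fixed $\delta>0$. The window $(t,t']$ contains $w_x\delta t+o(t)$ steps of type $x$. Apply Lemma 1(a) to $g$, $|g|$, and $h$, restricted to a bounded range of $e$ that covers $\mathcal C$. While $m_j\in\mathcal C$, their partial sums by type over the window differ from the sums of their conditional means by $o(t)$.

It follows that $\|m_j-m_t\|\le C\delta+o(1)$, so $m_j$ remains in $\mathcal C$ throughout the window. Also $\|\Sigma_j-\Sigma_t\|\le C\delta/t$ and $\Lambda_{t'}\succeq c_0t'I$ for large $t$. Summing (1) gives
$$m_{t'}-m_t=-\delta\,(t\Sigma_t)\nabla F(m_t)+O(\delta^2)+o(1).$$
Since $t\Sigma_t\succeq I/C$, we obtain
$$F(m_{t'})\le F(m_t)-c\delta\|\nabla F(m_t)\|^2+C\delta^2+o(1),$$
with constants that do not depend on $\delta$.

Fix $\epsilon\in(0,1/2)$. For small $\delta$ and late good $t$, the window decreases $F$ by a fixed amount if $F(m_t)\ge\epsilon$. In every case, $F$ changes by at most $\epsilon$ within the window. Thus $t'$ is good, and iteration gives $\limsup_tF(m_t)\le3\epsilon$ and $\Sigma_t\to0$. Since $\epsilon$ is arbitrary, $m_t\to\theta$.

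There are consequently only finitely many far steps. Condition (6) entered the proof of Theorem 1 only in the treatment of far steps, so Steps 1, 2, 4, and 5 of that proof give (7) on the present event. ∎

**Proof of Theorem 2.** We construct an averaged motion that remains in a compact set avoiding $m=0$. We then realize it with finitely many types and show that noise is unlikely to cause an exit.

*Step 1: normalized states.* Apply Lemma 3 with $\gamma=\gamma_1$, and let $\alpha>0$ be the largest real part of an eigenvalue of $M$. Choose $\mu>0$ with
$$\mu\gamma_1<\alpha<\mu\gamma_2 .$$
For a knowledge state define
$$\tau=\operatorname{tr}\Lambda,\qquad Q=\Lambda/\tau,\qquad \phi=\frac{\log\tau}{1+\mu},\qquad U=e^{\phi\Omega},$$
with $\phi$ taken modulo the period. Write $\xi=(\phi,Q,m)$.

Call $(S,r)=(haa^T,ga)$ the *input* of a step. By (1), the next normalized state is
$$\Big(\phi+\frac{\log(1+\operatorname{tr}S/\tau)}{1+\mu},\ \ \frac{Q+S/\tau}{1+\operatorname{tr}S/\tau},\ \ m+(Q+S/\tau)^{-1}\frac r\tau\Big). \tag{11}$$
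This is smooth in $(S,r)/\tau$ near zero. Its first-order change is $\tau^{-1}J_\xi(S,r)$, where
$$J_\xi(S,r)=\Big(\frac{\operatorname{tr}S}{1+\mu},\ S-Q\operatorname{tr}S,\ Q^{-1}r\Big).$$

*Step 2: a trapping region.* Write $\mathbb R^d=E_+\oplus E_-$, where $E_+$ is the real spectral subspace of $M$ for the eigenvalues with real part $\alpha$, and $E_-$ is that for the others. For small $\iota>0$, there are inner products on these spaces, with norms $|\cdot|$, such that
$$\big|\langle M\eta,\eta\rangle-\alpha|\eta|^2\big|\le\iota|\eta|^2\ \text{ on }E_+,\qquad \langle M\eta,\eta\rangle\le(\alpha-2\iota)|\eta|^2\ \text{ on }E_- .$$
We also require $\mu\gamma_1<\alpha-\iota$ and $\alpha+\iota<\mu\gamma_2$.

Pass to the rotating coordinates $\tilde Q=U^TQU$ and $\eta=U^Tm=\eta_++\eta_-$. For a small $\varrho>0$, put
$$\beta_1=\|\tilde Q-P\|_F^2-\varrho^2,\qquad \beta_2=|\eta_-|^2-|\eta_+|^2,\qquad \beta_3=1-|\eta_+|^2,\qquad \beta_4=|\eta_+|^2-4.$$
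Let $\mathcal D=\{\xi:\beta_i(\xi)\le0\text{ for all }i\}$. This set is compact. On it, $Q$ is uniformly positive definite and $m$ is bounded away from zero. Fix $\xi_*=(0,P,m_*)$ with $m_*\in E_+$ and $|m_*|^2=2$, so that every $\beta_i(\xi_*)$ is negative.

On $\mathcal D$, define $\Gamma=\gamma_1+(\gamma_2-\gamma_1)(|\eta_+|^2-1)/3\in[\gamma_1,\gamma_2]$ and the target input
$$S^*=Uzz^TU^T+\mu Q,\qquad r^*=-\big(\gamma_1Uzz^TU^T+\mu\Gamma Q\big)m. \tag{12}$$
Along the vector field $J_\xi(S^*,r^*)$ we have $\dot\phi=1$ and, using (5),
$$\dot{\tilde Q}=-(\tilde Q-P)-\Omega(\tilde Q-P)+(\tilde Q-P)\Omega,\qquad \dot\eta=\big(-\Omega-\gamma_1\tilde Q^{-1}zz^T-\mu\Gamma I\big)\eta .$$
Thus $\dot\beta_1=-2\varrho^2$ where $\beta_1=0$. When $\tilde Q=P$, the second equation is $\dot\eta=(M-\mu\Gamma I)\eta$. On the faces $\beta_2=0$, $\beta_3=0$, and $\beta_4=0$, respectively, it gives
$$\dot\beta_2\le-2\iota,\qquad \dot\beta_3\le-2(\alpha-\iota-\mu\gamma_1),\qquad \dot\beta_4\le8(\alpha+\iota-\mu\gamma_2).$$
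These bounds are negative, and the derivatives remain negative on the whole of these faces if $\varrho$ is small enough. By compactness, there is $\delta>0$ such that, for each $i$,
$$\beta_i(\xi_*)<-\delta,\qquad \nabla\beta_i\cdot J_\xi(S^*,r^*)\le-\delta\quad\text{on }\mathcal D\cap\{\beta_i\ge-\delta\}. \tag{13}$$

*Step 3: the design and policy.* Define the averaged input of a type $x$ by
$$I_x(\xi,\theta)=\big(\bar h(v_x,u_x)a_xa_x^T,\ \bar g(v_x,u_x)a_x\big),\qquad u_x=a_x^Tm+b_x .$$
It is continuous in $(\xi,\theta)$. Fix $\xi\in\mathcal D$, $j\in\{1,2\}$, and a vector $p$ with $p^Tm\ne0$. The type
$$a=\frac{u_j-v_j}{p^Tm}\,p,\qquad b=v_j$$
has believed index $u_j$ and, at $\theta=0$, true index $v_j$. By (2), its averaged input is a positive multiple of $(pp^T,-\gamma_jpp^Tm)$.

Such vectors $p$ are dense because $m\ne0$. The closed convex cone generated by these inputs therefore contains $(S,-\gamma_jSm)$ for every positive semidefinite $S$ and both $j$. In particular, it contains (12).

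Thus at each $\xi\in\mathcal D$, a finite nonnegative combination of averaged inputs approximates (12) to any prescribed accuracy, and by continuity it does so on a neighborhood. A finite cover and a partition of unity give a finite set of types and continuous weights $w_x(\xi)\ge0$ that achieve this accuracy throughout $\mathcal D$.

Add $d$ types with offset $v_1$ whose vectors form an orthonormal eigenbasis of $P$, and give them weight zero. Then add a sufficiently small positive constant to every weight. The policy chooses $x$ with probability $\pi_x(\xi)$ proportional to $w_x(\xi)$ on $\mathcal D$, and uniformly outside $\mathcal D$. It is stationary and has forced exploration.

If the accuracy is fine enough and the ball $B$ is small enough, (13) gives
$$\nabla\beta_i\cdot J_\xi\Big(\sum_x\pi_x(\xi)I_x(\xi,\theta)\Big)\le-c\quad\text{on }\mathcal D\cap\{\beta_i\ge-\delta\},\ \ \theta\in B. \tag{14}$$
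Shrink $B$ so that it has positive distance from all means occurring in $\mathcal D$.

*Step 4: the effect of noise.* Suppose that $\theta\in B$, that $\beta_i(\xi_0)<-\delta$ for all $i$, and that $\tau_0$ is large. Let $T$ be the first exit time from $\mathcal D$. In this step, $\mathbb E_j$ conditions on the history through observation $j$, before the next type is chosen. All constants are uniform in $\theta\in B$.

For $j<T$, the input of step $j+1$ has norm at most $CL(Y_{j+1})$, with $L$ from Assumption 1. Since $s=O(1/\tau_j)$, its conditional mean is $\sum_x\pi_xI_x+O(1/\tau_j)$.

In particular, $\tau_{j+1}-\tau_j$ has conditional mean at least $c$ and conditional second moment at most $C$. By the Paley–Zygmund inequality, it exceeds a positive constant with probability bounded below. Hence $\mathbb E_j[\tau_j^{-1}-\tau_{j+1}^{-1}]\ge c\tau_j^{-2}$, and summing gives
$$\mathbb E\sum_{j<T}\tau_j^{-2}\le C/\tau_0. \tag{15}$$

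Let $\zeta_{ij}=\nabla\beta_i(\xi_j)\cdot J_{\xi_j}(S,r)$ for the input of step $j+1$. By (14), $\mathbb E_j\zeta_{ij}\le0$ whenever $j<T$ and $\beta_i(\xi_j)\ge-\delta$. Fix a small $\epsilon'>0$. By (15) and the inequalities of Markov and Doob, the following bounds hold with probability $1-O(1/\tau_0)$:
$$\sum_{j<T}\frac{L(Y_{j+1})^2}{\tau_j^2}\le\epsilon',\qquad \max_i\sup_t\Big|\sum_{j<t\wedge T}\frac{\zeta_{ij}-\mathbb E_j\zeta_{ij}}{\tau_j}\Big|\le\epsilon' .$$
On this event, Taylor expansion of (11) gives, for $j<T$,
$$\beta_i(\xi_{j+1})-\beta_i(\xi_j)=\frac{\zeta_{ij}}{\tau_j}+O\Big(\frac{L(Y_{j+1})^2}{\tau_j^2}\Big),$$
and each such increment is at most $C\sqrt{\epsilon'}$.

Suppose that $T<\infty$, so that $\beta_i(\xi_T)>0$ for some $i$. Summing from the last time before $T$ at which $\beta_i<-\delta$ gives
$$\beta_i(\xi_T)\le-\delta+C\sqrt{\epsilon'}+C\epsilon'.$$
This is a contradiction for small $\epsilon'$. Thus $T=\infty$ with probability $1-O(1/\tau_0)$. On that event, (15) gives $\tau_t\to\infty$ almost surely, so $\mathcal E$ occurs. Taking $m_0=m_*$ and $\Lambda_0=\tau_0P$, with $\tau_0$ large and of phase zero, proves (a).

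*Step 5: other priors.* Assume the hypotheses of (b), and fix any prior. Consider an auxiliary experiment with truth $m_*$, in which types are drawn independently with fixed positive probabilities. By Theorem 3, $m_t\to m_*$, $\tau_t\to\infty$, and $Q_t$ converges. By (7), its limit can be made arbitrarily close to $P$, by placing almost all the probability, in suitable proportions, on the $d$ added types.

Since $h$ is bounded, the increments of $\log\tau_t$ tend to zero. The phase therefore returns arbitrarily close to zero at arbitrarily late times. Hence there is a finite $t$ at which, with positive probability, $K_t$ satisfies the starting conditions of Step 4.

For any $\theta\in B$, the law of the first $t$ steps under our policy is equivalent to their law in the auxiliary experiment. The same event thus has positive probability under our policy. The Markov property and Step 4 prove (b). ∎

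**Proof of Lemma 4.** We show that each update is smooth on $s\ge0$, with $g(y,u,0)=\partial_u\log P_u\{y\}$ and $h(y,u,0)=-\partial_u^2\log P_u\{y\}>0$. It then follows that $\bar g(v,v)=0$ and $\bar h=-\partial_u\bar g$, which give Assumptions 1 and 2(b) and the formula for the gain. We also check Assumptions 2(a) and 2(c). All estimates below are uniform for bounded $s$.

For the logistic Kalman and Laplace updates, smoothness and $0<h\le1/4$ follow from the definitions and the implicit function theorem. Since $|\hat u-u|\le s$, both satisfy
$$h=O(e^{-|u|}),\qquad g=y\mathbf 1_{\{yu<0\}}+O(e^{-|u|}). \tag{16}$$
Hence $g$ is bounded and $D(v,u,s)=-2|u|P_v\{Yu<0\}+O(1)$, which gives Assumption 2(c).

For logistic moment matching, let $Z(w,s)=\mathbb E\,\sigma(w+\sqrt s\,\xi)$ with $\xi$ standard normal. This function is smooth up to $s=0$. Put $l_1=\partial_w\log Z$ and $l_2=-\partial_w^2\log Z$ at $w=yu$. The matched mean and variance are $u+syl_1$ and $s-s^2l_2$, so
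$$h=\frac{l_2}{1-sl_2},\qquad g=(1+sh)\,yl_1 .$$
The negative logarithm of the matched density has second derivative in $(1/s,\,1/s+1/4]$. The Cramér–Rao and Brascamp–Lieb [5] inequalities place its variance in $[(1/s+1/4)^{-1},s)$. Thus $0<h\le1/4$, and the update is smooth with the stated values at $s=0$.

As $w\to\infty$, $1-Z$ and its first two derivatives in $w$ are $O(e^{-w})$. The identity $Z(w,s)=e^{w+s/2}Z(-w-s,s)$ gives the corresponding estimates as $w\to-\infty$. So (16) holds again.

For probit moment matching, put $w=yu/\sqrt{1+s}$, $l=\Phi'(w)/\Phi(w)$, and $q=l(l+w)\in(0,1)$. The same calculation gives the smooth functions
$$h=\frac q{1+s-sq}\in(0,1),\qquad g=\frac{yl\sqrt{1+s}}{1+s-sq}.$$
Both vanish faster than any power as $w\to\infty$. As $w\to-\infty$, $h\to1$ and $g\sim-u$. Hence $D\le-cu^2$ for large $|u|$, while $\mathbb E_v|g|=O(|u|)$. ∎

**Proof of Theorem 6.** Let $\gamma=\gamma(v,0)=2\tanh(v/2)/v$, which is less than $1/2$. Apply Lemma 3, let $\alpha$ be as in the proof of Theorem 2, and put $\mu=\alpha/\gamma$. An eigenvector for an eigenvalue with real part $\alpha$ gives a real solution of $\dot\eta=(M-\alpha I)\eta$ that is bounded and bounded away from zero.

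With $\phi=\log\tau/(1+\mu)$ and $U=e^{\phi\Omega}$, define a reference trajectory by
$$\Lambda^*=\tau UPU^T,\qquad m^*=U\eta(\phi),\qquad S=U(zz^T+\mu P)U^T,\qquad \frac{d\tau}{dt}=\frac{(1+\mu)v^2}{4\,m^{*T}Sm^*},$$
starting from a large $\tau_0$. Then $\tau(t)$ is of order $\tau_0+t$.

Choose an orthonormal basis $(o_j)$ whose members all have the same positive inner product with $S^{1/2}m^*$, and put
$$a_j=-\frac{v\,S^{1/2}o_j}{o_j^TS^{1/2}m^*}.$$
These vectors are bounded uniformly in $t$ and $\tau_0$, and $a_j^Tm^*+v=0$. Differentiation, using (5), gives
$$\frac{d\Lambda^*}{dt}=\frac1d\sum_j\frac{a_ja_j^T}4,\qquad \frac{d(\Lambda^*m^*)}{dt}=-\frac1d\sum_j\frac{(1-\gamma)v}4\,a_j. \tag{17}$$

At $\theta=0$ and $s=0$, a type $(a,v)$ with believed index $u$ changes $(\Lambda,\Lambda m)$ in the mean by
$$\Big(\sigma'(u)aa^T,\ \big[\sigma'(u)(u-v)+\sigma(v)-\sigma(u)\big]a\Big).$$
At $u=0$ this is the corresponding term of (17). Its derivative in $u$ vanishes there, because $\sigma''(0)=0$.

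Let the design consist of a finite $\epsilon'$-net of all the vectors $a_j$, with offset $v$. These vectors span $\mathbb R^d$ for small $\epsilon'$, since $S$ is uniformly positive definite. At step $t+1$, with probability $\epsilon'$ choose a uniformly random type. Otherwise choose $j$ uniformly and use the net point nearest to $a_j(t)$. Start at the reference state, and let $\|\theta\|<\epsilon'$.

As long as $\|m_t-m^*(t)\|\le\delta$ and $\Lambda_t\succeq\Lambda^*(t)/2$, the conditional mean increments of $(\Lambda_t,\Lambda_tm_t)$ differ from the reference increments by $O(\delta^2+\epsilon'+1/\tau_0)$. The constant does not depend on the net. The increments are bounded, so Azuma's inequality and a union bound show that their stopped martingale parts stay below $\epsilon'\tau(t)$ for all $t$, with probability tending to 1 as $\tau_0\to\infty$.

Take $\tau_0\ge1/\epsilon'$. On that event, up to and including the first violation of either bound,
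$$\|\Lambda_t-\Lambda^*\|+\|\Lambda_tm_t-\Lambda^*m^*\|\le C(\delta^2+\epsilon')\tau(t).$$
Choose $\delta$ small and then $\epsilon'\le\delta^2$. The last estimate implies $\Lambda_t\succeq\Lambda^*/2$ and $\|m_t-m^*\|\le C\delta^2<\delta$, so no violation occurs. Since $m^*$ is bounded away from zero, $\mathcal E$ holds with $B$ the ball of radius $\epsilon'$. ∎
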